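# A short proof of the oracle inequality for aggregation of ordered smoothers in colored noise

Claude

*Autonomous unpublished manuscript*

An unknown vector is observed in Gaussian noise with a known positive definite covariance matrix. It is estimated by exponential weighting of a finite family of ordered smoothers. Krymova's oracle inequality states that the excess risk is at most logarithmic in the oracle risk. It assumes special prior weights, a temperature parameter $\beta\geqslant4$, and a condition comparing the $l_1$- and $l_2$-norms of the smoothers. This paper gives a short self-contained proof under the same assumptions, with an explicit constant. Jensen's inequality between two temperatures, together with an exponential moment for one smoother at a time, replaces the random truncation, entropy estimate, and maximal inequalities of earlier proofs.

Keywords: *exponential weighting; ordered smoothers; oracle inequality; correlated noise*

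## 1 Introduction

The subject of this paper is the risk of a data-driven convex combination of ordered smoothers. Such families include nested projections, smoothing splines, and spectral regularization methods. For white Gaussian noise, Kneip [1] showed that selecting the smoother with the least unbiased risk estimate gives an excess risk at most of the order of the square root of the oracle risk.

Exponential weighting mixes the estimates instead. Its analysis through Stein's formula [2] is due to George [3] and Leung and Barron [4], and was extended to affine estimators and general covariance matrices by Dalalyan and Salmon [5]. A remainder logarithmic in the oracle risk was obtained in white noise by Golubev [6] for nested projections, and by Chernousova, Golubev, and Krymova [7] for ordered smoothers. Krymova [8] extended it to correlated heteroscedastic noise. For a different estimator, $Q$-aggregation, Bellec and Yang [9] obtained a constant remainder in white noise by generic chaining. Deviation bounds for exponential weighting are the subject of [10], whose text was not available for comparison.

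The proofs in [6, 7] and the argument outlined in [8] share one plan. The family is cut at a random smoother, beyond which the weights decay exponentially. The entropy of the weights is estimated on both sides of the cut, and then the expected position of the cut is bounded. In [6, 7], the last step needs a separate risk bound for the selected smoother. It also needs maximal inequalities, which come from martingales for projections and from chaining in general (see [11]).

The aim here is to prove the main theorem of [8] without any of these steps. The normalizing sum of the weights is compared with the same sum at a higher temperature, and the expectation of the latter is bounded term by term. Comparing Gibbs distributions at different temperatures is an idea from Catoni's PAC-Bayesian localization [12]. Mourtada, Vaškevičius, and Zhivotovskiy [13] applied localization to exponential weighting of deterministic vectors in white noise. The contribution of this paper is to show that one such comparison, at a temperature of the order of the oracle risk, yields the theorem of [8] with the same factor in front of the logarithm.

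## 2 Problem Statement

The observations are

$$Y=\theta+\xi,\qquad \xi\sim\mathcal N(0,\Sigma), \tag{1}$$

where $\theta\in\mathbb R^n$ is unknown and $\Sigma$ is known and positive definite. Write $\sigma_i^2$ for the diagonal entries of $\Sigma$, and $\sigma_{\min}^2$, $\sigma_{\max}^2$ for its extreme eigenvalues, so that $\sigma_{\min}\leqslant\sigma_i\leqslant\sigma_{\max}$. Put $\varkappa=\sigma_{\max}/\sigma_{\min}$. Products $x\cdot y$, powers, and inequalities of vectors are coordinate-wise. The Euclidean norm is $\|\cdot\|$ and the $l_1$-norm is $\|\cdot\|_1$.

The estimates to be combined are $\hat\theta^h=h\cdot Y$, where $h$ runs over a finite set $\mathcal H\subset\mathbb R^n$.

**Definition 1.** *The set $\mathcal H$ consists of ordered multipliers if $1\geqslant h_1\geqslant\dots\geqslant h_n\geqslant0$ for each $h\in\mathcal H$, and any $h,g\in\mathcal H$ satisfy $h\leqslant g$ or $g\leqslant h$.*

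Such a set has a least element $h^{\min}$ and a greatest element $h^{\max}$. Each $h\neq h^{\max}$ has an immediate successor $h^+$.

The risk of $\hat\theta^h$ and the oracle risk are

$$R_h=\mathsf E_\theta\|\hat\theta^h-\theta\|^2=\|(1-h)\cdot\theta\|^2+\sum_{i=1}^n\sigma_i^2h_i^2,\qquad r^{\mathcal H}(\theta)=\min_{h\in\mathcal H}R_h .$$

The problem is to bound the risk of the aggregate by $r^{\mathcal H}(\theta)$ plus a remainder that involves neither $n$ nor the cardinality of $\mathcal H$.

## 3 A Motivating Example

Let $Z_j=f(x_j)+\zeta_j$, $j=1,\dots,n$, where $\zeta$ is a centered Gaussian vector with positive definite covariance $\bar\Sigma$. Take functions $\psi_1,\dots,\psi_n$ that are orthonormal for $\langle u,v\rangle_n=n^{-1}\sum_ju(x_j)v(x_j)$. The coefficients $Y_k=\langle Z,\psi_k\rangle_n$ follow model (1) with

$$\theta_k=\langle f,\psi_k\rangle_n,\qquad \Sigma=n^{-2}\Psi^\intercal\bar\Sigma\Psi,\qquad \Psi_{jk}=\psi_k(x_j).$$

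Truncated series estimates correspond to the ordered multipliers $h_k=\mathbf 1\{k\leqslant m\}$. In the Demmler–Reinsch basis, smoothing splines correspond to $h_k=(1+\alpha\nu_k)^{-1}$ with $0\leqslant\nu_1\leqslant\dots\leqslant\nu_n$ (see [7, 8]).

Even for independent errors, $\Sigma$ is usually not diagonal if the variances differ. Its eigenvalues are those of $\bar\Sigma/n$, so $\varkappa^2$ is the condition number of $\bar\Sigma$.

## 4 Exponential Weighting of Ordered Smoothers

Fix $\beta>0$ and put $T=2\beta\sigma_{\max}^2$. An unbiased estimate of $R_h$ is

$$\bar r_h=\|(1-h)\cdot Y\|^2+2\sum_{i=1}^n\sigma_i^2h_i-\operatorname{tr}\Sigma .$$

The aggregate studied in [8] is

$$\bar\theta=\sum_{h\in\mathcal H}w^h\hat\theta^h,\qquad w^h=\frac{\pi^h\exp(-\bar r_h/T)}{\sum_{g\in\mathcal H}\pi^g\exp(-\bar r_g/T)}, \tag{2}$$

with the prior weights

$$\pi^h=1-\exp\Big\{-\frac2T\sum_{i=1}^n\sigma_i^2(h_i^+-h_i)\Big\}\quad(h\neq h^{\max}),\qquad \pi^{h^{\max}}=1. \tag{3}$$

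**Condition 1.** For some $K_\circ>0$ and all $h\geqslant g$ in $\mathcal H$,

$$\|h\|^2-\|g\|^2\geqslant K_\circ(\|h\|_1-\|g\|_1).$$

For example, the truncated series estimates of Section 3 satisfy this condition with $K_\circ=1$. Below, $K=\min(K_\circ,1)$.

The following statement is Theorem 3 of [8], with an explicit constant.

**Theorem 1.** *Let $\mathcal H$ be a finite set of ordered multipliers satisfying Condition 1, and let $\beta\geqslant4$. For every $\theta\in\mathbb R^n$, the estimate (2), (3) satisfies*

$$\mathsf E_\theta\|\bar\theta-\theta\|^2\leqslant r^{\mathcal H}(\theta)+2\beta\sigma_{\max}^2\log\left[C\left(1+\frac{r^{\mathcal H}(\theta)}{\sigma_{\min}^2}\right)\right],\qquad C=\frac{64\varkappa^4}{K^2}.$$

In [8], the constant may also depend on $\beta$ and on a bound for the Hadamard square $\Sigma\circ\Sigma$. Neither dependence is needed. The case $\sigma_{\min}=\sigma_{\max}$ is that of white noise and reads as follows.

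**Corollary 1.** *If $\Sigma=\sigma^2I$, then, under the assumptions of Theorem 1,*

$$\mathsf E_\theta\|\bar\theta-\theta\|^2\leqslant r^{\mathcal H}(\theta)+2\beta\sigma^2\log\left[\frac{64}{K^2}\left(1+\frac{r^{\mathcal H}(\theta)}{\sigma^2}\right)\right].$$

## 5 Proofs

The assumptions of Theorem 1 hold throughout; in particular, $T\geqslant8\sigma_{\max}^2$. Define

$$U_h=\frac{\bar r_h-\|\xi\|^2+\operatorname{tr}\Sigma}{T},\qquad S(\lambda)=\sum_{h\in\mathcal H}\pi^he^{-\lambda U_h}.$$

The quantity subtracted from $\bar r_h$ has mean zero and does not depend on $h$. Therefore,

$$\mathsf E_\theta U_h=R_h/T,\qquad w^h=\pi^he^{-U_h}/S(1).$$

The proof rests on the following case of Jensen's inequality:

$$(1-\lambda)\sum_hw^hU_h\leqslant\log\sum_hw^he^{(1-\lambda)U_h}=\log S(\lambda)-\log S(1). \tag{4}$$

Lemma 1 relates the left-hand side to the risk. Lemmas 2 and 3 control the right-hand side.

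The first lemma is the Stein argument of [4, 5, 7, 8].

**Lemma 1.** $\mathsf E_\theta\|\bar\theta-\theta\|^2\leqslant T\,\mathsf E_\theta\sum_hw^hU_h$.

*Proof.* The map $Y\mapsto\bar\theta$ is smooth, and it and its first derivatives grow at most polynomially. Gaussian integration by parts, $\mathsf E_\theta\,\xi_iF(Y)=\sum_j\Sigma_{ij}\mathsf E_\theta\,\partial_jF(Y)$, therefore gives

$$\mathsf E_\theta\|\bar\theta-\theta\|^2=\mathsf E_\theta\Big[\|Y-\bar\theta\|^2+2\sum_hw^h\sum_i\sigma_i^2h_i-\operatorname{tr}\Sigma+2\sum_h\langle\nabla w^h,\Sigma\hat\theta^h\rangle\Big]. \tag{5}$$

Put $d^{hg}=\hat\theta^h-\hat\theta^g$ and $V=\sum_{h,g}w^hw^g\|d^{hg}\|^2$. The variance decomposition for the distribution $w$ is

$$\|Y-\bar\theta\|^2=\sum_hw^h\|Y-\hat\theta^h\|^2-\frac V2 .$$

Since $\nabla\bar r_h=2(1-h)^2\cdot Y$,

$$\nabla w^h=\frac1T\sum_gw^hw^g(\nabla\bar r_g-\nabla\bar r_h)=\frac2T\sum_gw^hw^g\,(2-h-g)\cdot d^{hg}.$$

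The summand is antisymmetric in $(h,g)$, and $0\leqslant2-h-g\leqslant2$. Hence

$$2\sum_h\langle\nabla w^h,\Sigma\hat\theta^h\rangle=\frac2T\sum_{h,g}w^hw^g\big\langle(2-h-g)\cdot d^{hg},\Sigma d^{hg}\big\rangle\leqslant\frac{4\sigma_{\max}^2}{T}V\leqslant\frac V2 .$$

So (5) is at most $\mathsf E_\theta\sum_hw^h\bar r_h=T\,\mathsf E_\theta\sum_hw^hU_h$. ∎

Next, put

$$t_h=\frac2T\sum_i\sigma_i^2(h_i-h_i^{\min}).$$

The identity in the second lemma appears, for white noise, in [7].

**Lemma 2.** *For $g\in\mathcal H$ and $0<\mu\leqslant1$,*

$$\sum_{h\geqslant g}\pi^he^{-t_h}=e^{-t_g},\qquad \sum_{h\in\mathcal H}\pi^he^{-\mu t_h}\leqslant\frac1\mu .$$

*Proof.* Set $t_{h^+}=\infty$ for $h=h^{\max}$, so that $\pi^h=1-e^{-(t_{h^+}-t_h)}$ for all $h$. By concavity, $\mu(1-e^{-\delta})\leqslant1-e^{-\mu\delta}$ for $\delta\in[0,\infty]$. Thus

$$\mu\pi^he^{-\mu t_h}\leqslant e^{-\mu t_h}-e^{-\mu t_{h^+}},$$

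with equality for $\mu=1$. Both claims follow by telescoping, since $t_{h^{\min}}=0$. ∎

The third lemma concerns a single multiplier. It uses the standard bound for the Laplace transform of a Gaussian quadratic form (compare [14]).

**Lemma 3.** *For $h\in\mathcal H$ and $0<\lambda\leqslant1/2$,*

$$\mathsf E_\theta e^{-\lambda U_h}\leqslant e^{-\lambda R_h/(2T)}.$$

*Proof.* For $\eta\sim\mathcal N(0,1)$, $0\leqslant u\leqslant1/4$, and real $v$,

$$\log\mathsf Ee^{u(\eta^2-1)+v\eta}=-u-\frac12\log(1-2u)+\frac{v^2}{2(1-2u)}\leqslant\frac{u^2+v^2/2}{1-2u}\leqslant2u^2+v^2. \tag{6}$$

Let $A$ be the diagonal matrix with entries $a_i=2h_i-h_i^2\in[0,1]$. Substituting $Y=\theta+\xi$ in $U_h$ gives

$$R_h-TU_h=\xi^\intercal A\xi-\operatorname{tr}(A\Sigma)-2\langle(1-h)^2\cdot\theta,\xi\rangle=\sum_j\big[b_j(\eta_j^2-1)+v_j\eta_j\big].$$

Here $b_j\in[0,\sigma_{\max}^2]$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. In a corresponding orthonormal eigenbasis, $\eta_j$ are the coordinates of $\Sigma^{-1/2}\xi$, and $v_j$ are those of $-2\Sigma^{1/2}[(1-h)^2\cdot\theta]$. The $\eta_j$ are independent standard Gaussian variables, and

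$$\sum_jb_j^2=\operatorname{tr}(A\Sigma A\Sigma)\leqslant\sigma_{\max}^2\operatorname{tr}(A\Sigma A)\leqslant4\sigma_{\max}^2\sum_i\sigma_i^2h_i^2,\qquad \sum_jv_j^2\leqslant4\sigma_{\max}^2\|(1-h)\cdot\theta\|^2 .$$

Consequently, $\sum_j(2b_j^2+v_j^2)\leqslant8\sigma_{\max}^2R_h\leqslant TR_h$. Applying (6) with $u=\lambda b_j/T\leqslant1/16$ and $v=\lambda v_j/T$ yields

$$\log\mathsf E_\theta e^{-\lambda U_h}\leqslant-\frac{\lambda R_h}T+\frac{\lambda^2R_h}{T}\leqslant-\frac{\lambda R_h}{2T}.\qquad∎$$

*Proof of Theorem 1.* Put $\rho=r^{\mathcal H}(\theta)/T$ and $c=4\varkappa^2/K\geqslant4$, and let $0<\lambda\leqslant1/2$. All terms in (4) grow at most quadratically in $\xi$, so they are integrable.

*Lower bound for $S(1)$.* Let $g$ minimize $R_h$. For $h\geqslant g$, one has $\|(1-h)\cdot Y\|\leqslant\|(1-g)\cdot Y\|$, and so $U_h\leqslant U_g+t_h-t_g$. The identity in Lemma 2 gives $S(1)\geqslant e^{-U_g}$. Therefore,

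$$-\mathsf E_\theta\log S(1)\leqslant\rho. \tag{7}$$

*Upper bound for $S(\lambda)$.* By Condition 1 for the pair $h\geqslant h^{\min}$,

$$\frac{R_h}{2T}\geqslant\frac{\sigma_{\min}^2\|h\|^2}{2T}\geqslant\frac{K\sigma_{\min}^2}{2T}\sum_i(h_i-h_i^{\min})\geqslant\frac{t_h}c .$$

Concavity of the logarithm, Lemma 3, and Lemma 2 with $\mu=\lambda/c$ now give

$$\mathsf E_\theta\log S(\lambda)\leqslant\log\mathsf E_\theta S(\lambda)\leqslant\log\sum_h\pi^he^{-\lambda t_h/c}\leqslant\log\frac c\lambda. \tag{8}$$

*Choice of $\lambda$.* Taking expectations in (4) and using Lemma 1, (7), and (8), one obtains

$$\frac1T\,\mathsf E_\theta\|\bar\theta-\theta\|^2\leqslant\frac L{1-\lambda},\qquad L=\rho+\log\frac c\lambda .$$

Take $\lambda=1/(2+\rho)$. The estimate $\bar\theta$ does not involve $\lambda$, so the dependence on $\theta$ is allowed. Since $\log(2c)>3/2$,

$$L=\rho+\log(2c)+\log(1+\rho/2)\leqslant\tfrac32\rho+\log(2c)\leqslant(1+\rho)\log(2c).$$

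Hence

$$\frac L{1-\lambda}=L+\frac L{1+\rho}\leqslant\rho+\log\big[4c^2(1+\rho/2)\big].$$

Finally, $4c^2=C$ and $\rho/2\leqslant r^{\mathcal H}(\theta)/\sigma_{\min}^2$. Multiplying by $T$ proves the theorem. ∎

## 6 Concluding Remarks

The oracle inequality of [8] has been derived from Gaussian integration by parts, a one-dimensional Gaussian integral, a telescoping sum, and Jensen's inequality. The ordering of the smoothers enters only through deterministic inequalities, and no supremum of a random process is estimated. This is why correlated noise requires almost no extra work.

Condition 1 was used only with $g=h^{\min}$, and monotonicity of $h_i$ in $i$ was not used. The quantity $\sigma_{\min}$ served only as a lower bound for the $\sigma_i$, so it may be replaced by $\min_i\sigma_i$ in both Theorem 1 and $\varkappa$. As in [8], the range $\beta<4$ is not covered.
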